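# One Manipulator Can Erase an Item: Limits to the Stability of Box-Constrained Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Xu (2012) bounded the effect of manipulators on the global optimum of matrix factorization with predictions confined to a box. We show that the box itself can be attacked. Throughout, the ratings of $n$ honest users form an exactly low-rank matrix of known rank $r$, and sufficiently many entries are sampled at random.

(I) For a square Gaussian factor matrix with $r\gg\log n$, and a box equal to the rating range, one manipulator can erase any prescribed item: its predicted ratings shrink to a vanishing fraction of their true norm. It does not matter how, or whether, the manipulator rates that item.

(II) In the same model, a fraction $\varepsilon\ll 1/(r\log n)$ of manipulators, each departing from the true subspace in a single rating, cause an error within a factor $O(\sqrt{\log n})$ of the worst possible.

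(III) For rank-one matrices and an explicit range of $\varepsilon$, the worst-case error has a sharp threshold in the width of the box. It is of order $\sqrt\varepsilon$ below the threshold and of order $\varepsilon$ above it. The square-root lower bound also holds for the usual robust losses.

Consequently, the exponent in Wang and Xu's $n^{-1/4}$ bound for mass attacks is optimal for the box-constrained program, and their bound for targeted attacks fails without an additional hypothesis.

## 1. Introduction

Ratings lie on a bounded scale, so it is natural to require the same of predicted ratings. Such box constraints appear in recommendation algorithms (Kannan et al., 2014) and in the theory of matrix completion (Negahban & Wainwright, 2012). Wang & Xu (2012) impose one in their stability analysis, and argue in their Appendix G that it is natural and harmless. They conclude that factorization resists *targeted attacks*, in which dummy users imitate honest ones on all but a few items. They also show that it resists arbitrary *mass attacks* by about $\sqrt n$ dummy users.

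We show that the box is not harmless. Suppose all honest users give one item the top rating $k$ and every other item $k/10$, and a manipulator gives everything $k$. To fit both exactly, a rank-one model must predict that the manipulator rates the favorite item $10k$. The box forbids this, even if that entry is unobserved. The model must therefore misfit either the manipulator's column or the item's row. When items and users are about equally numerous, the two costs are comparable.

We develop this observation in three steps. Section 3 proves an erasure theorem for general low-rank matrices. Section 4 applies it to the Gaussian model considered by Wang and Xu. Section 5 gives matching upper and lower bounds, and locates the box width at which the effect disappears.

We briefly review related work. Dummy profiles that favor items resembling the target are classical (Mobasher et al., 2007). Li et al. (2016) and Fang et al. (2020) compute poisoning attacks on factorization by numerical optimization, and Huang & Li (2023) learn attacks with a single fake user. These works assess the damage experimentally, whereas we prove what happens to every global optimum. Mehta et al. (2007) studied robust losses as a defense, and our square-root lower bound covers such losses in the presence of the box.

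Among theoretical results, Krahmer & Stöger (2021) show that adversarial noise can be amplified by a dimension factor in nuclear norm minimization. The closest lower bound for manipulators is that of Chen et al. (2016). At sample rate $p$ and incoherence $\mu$, they show that no algorithm reliably recovers the subspace once $\varepsilon\ge 2p/(\mu r)$, if manipulators choose which items to rate. They also give a convex method that is exact for $\varepsilon\lesssim p/((\mu r)^{3/2}\log^3 n)$. Our lower bounds concern box-constrained factorization only, but they start at $\varepsilon=1/n$ and need no control over the sampling.

## 2. Formulation

### 2.1. Matrix Factorization with Manipulators

Rows are items and columns are users. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the largest absolute entry. For a set $I$ of items, $Z_I$ denotes $Z$ with all rows outside $I$ set to zero.

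Let $2\le m\le n$. The honest ratings $Y\in\mathbb R^{m\times n}$ satisfy

$$\operatorname{rank}Y=r,\qquad \|Y\|_\infty\le k,\qquad \sigma_r(Y)\ge\sigma:=k\sqrt{mn/\nu}. \tag{1}$$

Necessarily $\nu\ge r$. If $Y$ has condition number $\kappa$, one may take $\nu=\kappa^2rk^2mn/\|Y\|_F^2$. Let $y_i\in\mathbb R^n$ be the $i$th row of $Y$. Let $Y=N\Sigma M^T$ be a compact SVD, with column space $\mathcal N$ and row space $\mathcal M$.

There are $n_e=\varepsilon n$ manipulators, $1\le n_e\le n$, with ratings $E\in[-k,k]^{m\times n_e}$. Each entry of $[Y\mid E]$ belongs to the sample $\Omega$ independently with probability $p$, and $P_\Omega$ sets unsampled entries to zero. For $K\ge k$ we study

$$\min_X\ f(X):=\|P_\Omega(X-[Y\mid E])\|_F^2\quad\text{subject to}\quad \operatorname{rank}X\le r,\quad \|X\|_\infty\le K. \tag{2}$$

Wang and Xu's program is the case $K=k$. (They sample a fixed number of entries instead.) We write $X^*=[Y^*\mid E^*]$ for any global solution, $g(X)$ for the part of $f(X)$ coming from the manipulators' columns, and

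$$\mathrm{RMSE}_Y=\|Y^*-Y\|_F/\sqrt{mn}.$$

Following Wang and Xu, an attack is *targeted* with sparsity $s_{\max}$ if each column of $E$ differs from a vector of $\mathcal N$ in at most $s_{\max}$ entries.

### 2.2. Regular Samples

For a tolerance $0<\delta\le1/7$ and a sufficiently large absolute constant $C_0$, our sampling condition is

$$pm\ \ge\ C_0\,\delta^{-4}\,(r\nu K/k)^2\log n. \tag{3}$$

Let $\Omega_j$ be the set of items sampled for manipulator $j$. Put $n'=n_e+4p^{-1}\log n$ and $d=2pn'$.

**Lemma 1.** *Under (1) and (3), the following hold with probability at least $1-n^{-3}$.*

- **(R1)** *$\|P_\Omega Z\|_F^2\le(1+\delta/8)p\|Z\|_F^2$ for every $m\times n$ matrix $Z$ with rows in $\mathcal M$.*
- **(R2)** *$\|P_\Omega(Z-Y)\|_F^2\ge(1-\delta)p\|Z-Y\|_F^2$ whenever $\operatorname{rank}Z\le r$ and $\|Z\|_\infty\le K$.*
- **(R3)** *For every manipulator $j$, $|\Omega_j|\le(1+\delta)pm$, and $\|z_{\Omega_j}\|^2\ge(1-\delta)p\|z\|^2$ for all $z\in\mathcal N$.*
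- **(R4)** *Every item belongs to at most $d$ of the sets $\Omega_j$.*

We call such a sample *regular*. Regularity does not depend on the values in $E$. The proof uses standard techniques and is given in Appendix A.

## 3. Erasure of Items

Fix a set $S$ of $s\ge1$ target items, an integer $q\ge1$, and $\gamma>0$ such that

$$\gamma|\langle y_l,y_i\rangle|\le k\qquad\text{for all } i\in S,\ l\notin S.$$

In an *$(S,\gamma,q)$-attack*, every manipulator is assigned a target, and every target receives at least $q$ manipulators. A manipulator with target $i$ reports $\gamma\langle y_l,y_i\rangle$ for each item $l\notin S$. Its reports on $S$ are arbitrary numbers in $[-k,k]$.

Outside $S$, this manipulator agrees with the vector $\gamma Yy_i\in\mathcal N$. Define

$$R=\|Y_S\|_F,\qquad \lambda=\gamma R^2/s,\qquad \beta=q\gamma^2\sigma^2.$$

Here $\lambda$ is the average over targets of $(\gamma Yy_i)_i$, the rating that the low-rank model extrapolates for a manipulator on its own target. The number $\beta$ compares the cost of misfitting the manipulators with the cost of misfitting their targets.

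**Theorem 1 (Erasure).** *Assume (1) and (3), and let $\Omega$ be regular. Consider an $(S,\gamma,q)$-attack with*

$$\varepsilon\nu\le\delta^2/50,\qquad s\sigma^2/m\le R^2\le\sigma^2/16. \tag{4}$$

*(a) If $\beta>1$, every solution of (2) satisfies*

$$\|Y^*-Y_{S^c}\|_F^2\le\frac{\beta}{\beta-1}\left(\frac{2K}{\lambda}+6\delta\right)R^2 .$$

*(b) Let $B\ge1$, and let $X$ be any feasible matrix with $f(X)\le BpR^2$. The orthogonal projector $\Pi$ onto its column space satisfies*

$$\|Y-\Pi Y\|_F\ge\left(1-\frac K\lambda-\sqrt{\frac{8B}{\beta}}\right)R .$$

If $\lambda\gg K$, $\delta$ is small and $\beta$ is bounded away from $1$, part (a) determines the solution: the target rows are erased and the other rows are essentially unchanged. Part (b) shows that the damage reaches the recovered subspace, so refitting the honest users in that subspace cannot repair it.

### 3.1. Proof of the Erasure Theorem

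The idea is that a good fit to a manipulator pins down its latent vector. The box then forces the target's fitted row to be almost orthogonal to its true row. The next lemma, proved in Appendix B, makes this quantitative.

**Lemma 2.** *In the setting of Theorem 1, let $X=[X'\mid X'']$ satisfy $\operatorname{rank}X\le r$, $\|X''\|_\infty\le K$ and $\|X'-Y\|_F^2\le2R^2$. Let $x_i$ be the rows of $X'$. There are numbers $v_i\ge0$, $i\in S$, with*

$$\langle x_i,y_i\rangle\le K/\gamma+v_i\|x_i\|, \tag{5}$$

$$(1-\delta)\beta\sum_{i\in S}v_i^2\le\left(\sqrt{g(X)/p}+\delta R\right)^2. \tag{6}$$

We also record a consequence of (3) and (4):

$$\frac{\nu d}{pn}=2\varepsilon\nu+\frac{8\nu\log n}{pn}\le\frac{\delta^2}{25}+\frac{\delta^2}{200}\le\frac{\delta^2}{22}. \tag{7}$$

*Proof of Theorem 1.*

**Part 1: A feasible competitor.** Append to $Y$ the column $\gamma Yy_i$ for each manipulator with target $i$, and then set the rows in $S$ to zero. The resulting matrix $X^\circ$ is feasible and matches all ratings outside $S$. By (R1) and (R4),

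$$f(X^\circ)\le(1+\delta/8)pR^2+k^2sd\le(1+\delta)pR^2. \tag{8}$$

The last step uses $k^2sd\le\delta^2ps\sigma^2/(22m)\le\delta^2pR^2/22$, which follows from (7) and (4).

**Part 2: Proof of (a).** Put $\Delta=Y^*-Y$ and $g^*=g(X^*)$. Optimality, (R2) and (8) give

$$(1-\delta)\|\Delta\|_F^2+g^*/p\le(1+\delta)R^2. \tag{9}$$

Thus Lemma 2 applies to $X^*$, and the right side of (6) is at most $g^*/p+3\delta R^2$. Combining this with (9),

$$\|\Delta\|_F^2+\beta\sum_{i\in S}v_i^2\le\frac{1+4\delta}{1-\delta}R^2\le(1+6\delta)R^2. \tag{10}$$

For each $i\in S$, (5) gives

$$\begin{aligned}\|x_i-y_i\|^2+\beta v_i^2&\ge\|y_i\|^2+\|x_i\|^2-2K/\gamma-2v_i\|x_i\|+\beta v_i^2\\&\ge\|y_i\|^2+(1-1/\beta)\|x_i\|^2-2K/\gamma .\end{aligned}$$

Sum over $S$, use $s/\gamma=R^2/\lambda$, and compare with (10):

$$\|\Delta_{S^c}\|_F^2+(1-1/\beta)\|Y^*_S\|_F^2\le(2K/\lambda+6\delta)R^2 .$$

Since $\|Y^*-Y_{S^c}\|_F^2=\|\Delta_{S^c}\|_F^2+\|Y_S^*\|_F^2$, this proves (a).

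**Part 3: Proof of (b).** Put $D=\|Y-\Pi Y\|_F$. We may assume $D\le R$. Replace the honest block of $X$ by $\Pi Y$. This keeps the rank at most $r$ and leaves $g$ unchanged, so Lemma 2 applies and gives $\sum v_i^2\le2BR^2/\beta$.

Now sum (5) over $S$. By Cauchy–Schwarz and $\|(\Pi Y)_S\|_F\le2R$,

$$R^2-DR\le\sum_{i\in S}\langle x_i,y_i\rangle\le\frac K\lambda R^2+2R^2\sqrt{2B/\beta}.$$

Rearranging proves (b). ∎

## 4. Targeted Attacks on Gaussian Random Matrices

The attack needs no unusual item. In a random model of sufficient rank, distinct rows are nearly orthogonal, and this alone gives $\lambda\gg k$.

**Theorem 2.** *Let $Y=UV^T$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries, and let $K=k=\|Y\|_\infty$. Suppose that, as $n\to\infty$,*

$$r/\log n\to\infty,\qquad pm/(r^4\log^3n)\to\infty .$$

*Each of the following holds with probability tending to one.*

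*(a) Fix an item $i$ in advance, and let $n_e=\lceil n/m\rceil$. There is a targeted attack with $s_{\max}=1$ under which every solution of (2) satisfies*

$$\|Y^*-Y_{\{i\}^c}\|_F=o(\|y_i\|).$$

*This holds whatever the manipulators report for item $i$.*

*(b) Let $q=\lceil2n/m\rceil$ and $q\le n_e=o(n/(r\log n))$. For every set $S$ of $\lfloor n_e/q\rfloor$ items, there is a targeted attack with $s_{\max}=1$ under which every solution satisfies*

$$\|Y^*-Y_{S^c}\|_F=o(\|Y_S\|_F)\qquad\text{and}\qquad \mathrm{RMSE}_Y\ge\frac k5\sqrt{\frac{\varepsilon}{\log n}} .$$

The proof verifies the hypotheses of Theorem 1 and is deferred to Appendix C.

**Remark 1.** For $m=n$, part (a) uses exactly one manipulator. With probability $1-p$, its rating of the target is not sampled. The observed data then have an exact rank-$r$ completion extending $Y$, so all the damage is due to the box.

#### Comparison with the targeted-attack bound

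Proposition 3 of Wang & Xu (2012) bounds the RMSE over all $n+n_e$ columns under a targeted attack by

$$4k\sqrt{\frac{s_{\max}n_e}{|\Omega|}}+Ck\left(\frac{(n+n_e)r\log(n+n_e)}{|\Omega|}\right)^{1/4}.$$

Take $m=n$, $r=\lceil\log^2n\rceil$, $n_e=\lfloor n/\log^4n\rfloor$ and $p=1$, where the two sampling models coincide. For $s_{\max}=1$ this bound is $O(kn^{-1/4}\log^{3/4}n)$. Theorem 2(b) gives an error of at least $ck/\log^{5/2}n$, for an absolute constant $c>0$.

Their proof treats the vectors of $\mathcal N$ imitated by the manipulators as part of the ground truth, which requires those vectors to lie in the box. Our example does not contradict the proposition under that extra hypothesis. It shows that the hypothesis cannot be dropped, even when every reported rating is in range.

## 5. Robustness and the Width of the Box

We now allow arbitrary attacks. The upper bounds hold in every rank.

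**Theorem 3.** *Assume (1) and (3), and let $\Omega$ be regular. For every $E$ and every solution of (2):*

*(a) $\mathrm{RMSE}_Y\le(1+2\delta)\,k\sqrt\varepsilon$.*

*(b) If $K\ge(1+2\delta)k\sqrt\nu$, then $\mathrm{RMSE}_Y\le3k\sqrt{\nu\, n_en'}/n$. This is $O(k\varepsilon\sqrt\nu)$ when $n_e\ge4p^{-1}\log n$.*

For the lower bound we also allow other losses. For $A\ge1$, call $\rho:\mathbb R\to[0,\infty)$ *$A$-admissible* if

$$\rho(0)=0,\qquad \rho(t)\ge t^2\ \text{ for }|t|\le2K,\qquad \rho(t)\le Ak^2\ \text{ for }|t|\le k.$$

The squared loss has $A=1$. The absolute, Huber and Tukey losses, scaled so that $\rho(2K)=4K^2$, are admissible with $A=4K^2/k^2$. This is because, for $t>0$, each is nondecreasing while $\rho(t)/t^2$ is nonincreasing.

**Theorem 4.** *Let $r=1$, $\nu\ge1$ and $\varepsilon\nu\le1/2450$, and assume (3) with $\delta=1/7$.*

*(a) Let $0<\eta<1$, $k\le K\le(1-\eta)k\sqrt\nu$ and $n_e\ge65An/(\eta^2m)$. Let every manipulator give every item the rating $k$. There is a $Y$ satisfying (1) such that, for every regular $\Omega$, every solution of (2) has*

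$$\mathrm{RMSE}_Y\ge\frac{\eta^2k}{23}\sqrt{\frac\varepsilon A}.$$

*The same holds if the squared loss in (2) is replaced by any $A$-admissible loss.*

*(b) Let $K\ge k$ and $n_e\ge4p^{-1}\log n$. There are $Y$ satisfying (1) and $E$ such that, with probability at least $1-2n^{-3}$, every solution of (2) has $\mathrm{RMSE}_Y\ge10^{-4}k\varepsilon\sqrt\nu$.*

Together these theorems place a sharp threshold at $K=k\sqrt\nu$.

| Width of the box | Worst-case $\mathrm{RMSE}_Y$ |
|---|---|
| $k\le K\le(1-\eta)k\sqrt\nu$ | $\Theta_\eta(k\sqrt\varepsilon)$ |
| $K\ge(1+\eta)k\sqrt\nu$ | $\Theta(k\varepsilon\sqrt\nu)$ |

*Table 1. High-probability error of (2), in the worst case over attacks and over rank-one matrices satisfying (1). We assume (3) with $\delta=\min(\eta/2,1/7)$, and $\max\{65n/(\eta^2m),\,4p^{-1}\log n\}\le n_e\le n/(2450\nu)$.*

#### Comparison with the mass-attack bound

Proposition 4 of Wang & Xu (2012) assumes a sufficiently random subspace, $p>m^{-1/4}$, and $n_e<\sqrt n/\nu$, with the choice of $\nu$ given after (1). It concludes that

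$$\mathrm{RMSE}_Y=O\!\left(\kappa k\Big(\frac{r^3\log n}{p^3n}\Big)^{1/4}\right).$$

Take $m=n$, $K=k$ and $n_e\asymp\sqrt n$, with $p$ and $\nu>1$ fixed. Theorems 3(a) and 4(a) show that the worst-case error is $\Theta(kn^{-1/4})$. Theorem 2(b) gives the same lower bound, up to logarithms, for Gaussian matrices of rank $\lceil\log^2 n\rceil$. Thus the logarithm can be removed, but the exponent cannot be improved. Widening the box by a constant factor improves the rate to $n^{-1/2}$.

Apart from an additive remainder and the constant, Theorem 3(a) already follows from their Theorem 1. The main new points are that it is attained and that a wider box avoids it.

### 5.1. Proof of the Upper Bounds

*Proof of Theorem 3.* Put $\Delta=Y^*-Y$, and note that $(1+\delta)/(1-\delta)\le(1+2\delta)^2$.

**Part 1: Proof of (a).** Compare $X^*$ with the feasible matrix $[Y\mid0]$. By (R2) and (R3),

$$(1-\delta)p\|\Delta\|_F^2\le(1+\delta)pmk^2n_e,$$

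which gives (a).

**Part 2: A Lipschitz bound.** Suppose $\varepsilon\nu\le1/2$, so that $\|\Delta\|_F<\sigma$ by (a). Put $H=\Delta M\Sigma^{-1}$. Then $N+H=Y^*M\Sigma^{-1}$ has rank $r$, so its columns span the column space of $X^*$.

Let $e_j$ be the sampled part of manipulator $j$'s column. Let $\Pi_j$ and $\Pi_j^*$ be the orthogonal projectors onto the ranges of $N_{\Omega_j}$ and $(N+H)_{\Omega_j}$. We claim that

$$\|\Pi^*_j-\Pi_j\|\le\|H_{\Omega_j}\|_F/\sqrt{(1-\delta)p}.$$

This is trivial if the right side is at least $1$. Otherwise both projectors have rank $r$ by (R3), and the claim follows from

$$\|\Pi_j^*-\Pi_j\|=\|(I-\Pi_j^*)\Pi_j\|=\|(I-\Pi_j^*)H_{\Omega_j}N_{\Omega_j}^{+}\|,$$

where $+$ denotes the pseudoinverse.

Let $g_0=\sum_je_j^T(I-\Pi_j)e_j$ be the manipulators' least-squares loss in $\mathcal N$. We have $g(X^*)\ge\sum_je_j^T(I-\Pi_j^*)e_j$ and $\|e_j\|^2\le(1+\delta)pmk^2$. Also, Cauchy–Schwarz and (R4) give $\sum_j\|H_{\Omega_j}\|_F\le\sqrt{n_ed}\,\|\Delta\|_F/\sigma$. Hence

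$$g(X^*)\ge g_0-\Lambda\|\Delta\|_F,\qquad\Lambda:=2pmk^2\sqrt{n_en'}/\sigma. \tag{11}$$

This part needs only $K\ge k$.

**Part 3: Proof of (b).** If $\varepsilon\nu>1/2$, then (b) follows from (a), so assume otherwise. The rows of $N=YM\Sigma^{-1}$ have norm at most $k\sqrt n/\sigma=\sqrt{\nu/m}$. The least-squares fit to manipulator $j$ therefore satisfies

$$\|NN_{\Omega_j}^+e_j\|_\infty\le\sqrt{\frac\nu m}\cdot\frac{k\sqrt{(1+\delta)pm}}{\sqrt{(1-\delta)p}}\le K .$$

Appending these fits to $Y$ gives a feasible matrix with objective $g_0$. By optimality, (R2) and (11), $(1-\delta)p\|\Delta\|_F^2\le\Lambda\|\Delta\|_F$. This proves (b). ∎

### 5.2. Proof of the Lower Bounds

*Proof of Theorem 4.*

**Part 1: Proof of (a).** Put $q=\lceil64An/(\eta^2m)\rceil$ and $s=\lfloor n_e/q\rfloor$. Then $s\ge1$ and

$$\frac{\eta^2\varepsilon m}{130A}\le s\le\varepsilon m.$$

Let every honest user give the rating $k$ to the items of a set $S$ of size $s$, and $k/\sqrt\nu$ to all other items. This matrix satisfies (1).

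The all-$k$ attack is an $(S,\gamma,q)$-attack with $\gamma=\sqrt\nu/(kn)$. Its parameters are

$$R^2=sk^2n,\qquad\lambda=k\sqrt\nu,\qquad\beta=qm/n\ge64A/\eta^2 .$$

Condition (4) holds because $\sigma^2/m=k^2n/\nu$ and $R^2\le\varepsilon\nu\sigma^2$.

Every nonzero residual of the competitor $X^\circ$ has magnitude $k$. By (8), its $\rho$-loss is at most $Af(X^\circ)\le2ApR^2$. Since $\rho(t)\ge t^2$ on all feasible residuals, every minimizer of the $\rho$-loss has $f\le2ApR^2$.

Theorem 1(b) with $B=2A$ now gives $\|Y^*-Y\|_F\ge\eta R/2$. Thus $\mathrm{RMSE}_Y\ge(\eta k/2)\sqrt{s/m}$, which proves (a).

**Part 2: Proof of (b).** Let every entry of $Y$ equal $k/\sqrt\nu$. The manipulators report $0$ on a set $J$ of $\lfloor m/2\rfloor$ items and $k$ elsewhere.

By Lemma 1 and Chernoff's bound, with probability at least $1-2n^{-3}$ the sample is regular and each $\Omega_j$ has at least $2pm/5$ elements in both $J$ and $J^c$. The least-squares fit to manipulator $j$ in $\mathcal N$ is the constant $c_j$ equal to its mean sampled rating. On this event, $k/3\le c_j\le k$.

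Append these fits to $Y$, and multiply the rows in $J$ by $1-t$, where $t=\varepsilon\nu/54$. The result is feasible. By (R1), its loss on the honest block is at most $pt^2k^2mn/\nu$. The loss of manipulator $j$ decreases by

$$|\Omega_j\cap J|\,c_j^2(2t-t^2)\ge tk^2pm/27.$$

Therefore

$$f(X^*)\le g_0-pk^2mn\left(\frac{t\varepsilon}{27}-\frac{t^2}{\nu}\right)=g_0-\frac{pk^2mn\,\varepsilon^2\nu}{2916}.$$

Since $n'\le2n_e$, inequality (11) holds with $\Lambda\le3pmk^2n_e/\sigma$. Hence $\|Y^*-Y\|_F\ge\sigma\varepsilon\nu/8748$, which proves (b). ∎

## 6. Concluding Discussions

A box constraint lets a manipulator concentrate the weight of all its ratings on one item. In the Gaussian model, this makes targeted attacks almost as damaging as arbitrary ones. Theorem 3 suggests a remedy: solve (2) with $K\ge(1+2\delta)k\sqrt\nu$, and clip the output to $[-k,k]$ afterwards. Clipping can only reduce the error. Theorem 4 shows that, in rank one, the factor $\sqrt\nu$ cannot be lowered by any fixed proportion.

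Several restrictions remain. We analyze global optima, with noiseless honest ratings and the correct rank. The attack of Theorem 2 requires the inner products between the target's row and the other rows. We have not optimized the sampling condition (3). The sharp threshold is proved only in rank one, and we have not determined the worst-case error for $n_e\ll n/m$.

# Appendices

## A. Proof of Lemma 1: Regular Samples

Concentration on the tangent space goes back to Candès & Recht (2009). Inequalities resembling (R2) appear in Keshavan et al. (2010) and Negahban & Wainwright (2012). Our use of the spectral norm of the sampling mask follows Bhojanapalli & Jain (2014) and Chen & Li (2019).

We need two consequences of Theorems 1.1 and 1.6 of Tropp (2012).

- *Matrix Chernoff.* Suppose independent positive semidefinite $D\times D$ matrices have norm at most $b$, and their sum has expectation $pI$. For $0<t<1$, all eigenvalues of the sum lie in $[(1-t)p,(1+t)p]$, except with probability at most $2De^{-t^2p/(3b)}$.
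- *Matrix Bernstein.* The $m\times n$ matrix $G_{ij}=\mathbf 1\{(i,j)\in\Omega\}-p$ satisfies $\Pr(\|G\|\ge t)\le2n\exp(-t^2/(2pn+2t/3))$.

**Step 1: Concentration.** By (1), the rows of $N$ and $M$ have squared norms at most $\nu/m$ and $\nu/n$, respectively. Let $T$ be the space of matrices $NZ_1^T+Z_2M^T$. The projection of any coordinate matrix onto $T$ has squared norm at most $2\nu/m$. Matrix Chernoff on $T$ gives

$$\big|\|P_\Omega Z\|_F^2-p\|Z\|_F^2\big|\le(\delta/8)\,p\|Z\|_F^2\qquad\text{for all } Z\in T, \tag{A.1}$$

which contains (R1). The same inequality on $\mathcal N$ with $b=\nu/m$, and in dimension one with $b=1/m$, gives (R3).

Matrix Bernstein gives $\|G\|\le C\sqrt{pn\log n}$. By (3), this implies

$$\theta:=\frac{rK\sqrt\nu\,\|G\|}{p\sigma}\le\frac{\delta^2}{150}. \tag{A.2}$$

For large $C_0$, these statements fail with total probability at most $n^{-5}$.

The number $\xi$ of manipulators sampled for a given item satisfies $\mathbb E\,2^\xi\le e^{pn_e}$. Hence $\Pr(\xi>d)\le2^{-8\log n}\le n^{-5}$, and (R4) fails with probability at most $n^{-4}$.

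It remains to deduce (R2) from (A.1) and (A.2). For any $m\times n$ matrix $F$, the entrywise square $F\circ F$ has rank at most $(\operatorname{rank}F)^2$. Its nuclear norm is therefore at most $\operatorname{rank}(F)\|F\|_\infty\|F\|_F$, and

$$\big|\|P_\Omega F\|_F^2-p\|F\|_F^2\big|=|\langle G,F\circ F\rangle|\le\|G\|\operatorname{rank}(F)\,\|F\|_\infty\|F\|_F. \tag{A.3}$$

Let $Z$ be as in (R2), and put $\Delta=Z-Y$.

**Step 2: The case $\|\Delta\|_F\ge\delta\sigma/8$.** For $F=\Delta$, the right side of (A.3) is at most

$$4rK\|G\|\|\Delta\|_F\le(32\theta/\delta)\,p\|\Delta\|_F^2\le\delta p\|\Delta\|_F^2,$$

as required.

**Step 3: The case $\|\Delta\|_F<\delta\sigma/8$.** Put $W=(I-NN^T)\Delta(I-MM^T)$, so that $\Delta-W\in T$. The $r\times r$ matrix $N^TZM$ has smallest singular value at least $\sigma/2$. Since $\operatorname{rank}Z\le r$, the corresponding Schur complement vanishes:

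$$W=\big[(I-NN^T)\Delta M\big](N^TZM)^{-1}\big[N^T\Delta(I-MM^T)\big].$$

The squared Frobenius norms of the two bracketed factors sum to at most $\|\Delta\|_F^2$. Thus $\operatorname{rank}W\le r$ and

$$\|W\|_F\le\|\Delta\|_F^2/\sigma\le(\delta/8)\|\Delta\|_F.$$

Expanding the definition of $W$ and using the row bounds on $N$ and $M$,

$$\|W\|_\infty\le2K+4K\sqrt\nu+\nu\|\Delta\|/\sqrt{mn}\le7K\sqrt\nu .$$

Now (A.3) gives

$$\|P_\Omega W\|_F^2\le(\delta^2/64+7\theta)\,p\|\Delta\|_F^2\le(\delta/4)^2p\|\Delta\|_F^2.$$

By (A.1), $\|P_\Omega(\Delta-W)\|_F\ge(1-\delta/4)\sqrt p\,\|\Delta\|_F$. Hence $\|P_\Omega\Delta\|_F\ge(1-\delta/2)\sqrt p\,\|\Delta\|_F$, and squaring proves (R2). ∎

## B. Proof of Lemma 2: Fitting a Manipulator Constrains Its Target

Put $\Delta=X'-Y$. Since $\|\Delta\|\le\sqrt2R<\sigma$, the matrix $X'M$ has rank $r$, so its columns span the column space of $X$. The fitted column of manipulator $j$, with target $i$, can therefore be written as

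$$\gamma X'(y_i+w_j),\qquad w_j\in\mathcal M .$$

Put $t_j=\min(\|w_j\|,\|y_i\|)$.

**Step 1: The box.** Entry $i$ of this column is at most $K$, so $\langle x_i,y_i\rangle\le K/\gamma+\|x_i\|\|w_j\|$. Also $\langle x_i,y_i\rangle\le\|x_i\|\|y_i\|$. Hence (5) holds with $v_i$ defined as the smallest $t_j$ among the manipulators assigned to $i$.

**Step 2: The loss of one manipulator.** Let $g_j$ be the loss on this column. Put

$$F=\Delta_{S^c}-Y_S,\qquad h_j=\|F_{\Omega_j}\|_F,\qquad a=\sigma\sqrt{(1-\delta)p}.$$

The residual on the items $\Omega_j\setminus S$ equals

$$\gamma\big[(Yw_j)_{\Omega_j}+F_{\Omega_j}w_j+\Delta_{\Omega_j\setminus S}\,y_i\big].$$

By (R3), and because $\|\Delta_{\Omega_j\setminus S}\|_F\le h_j$,

$$\sqrt{g_j}\ge\gamma\big[(a-h_j)\|w_j\|-h_j\|y_i\|\big].$$

It follows that

$$\sqrt{g_j}\ge\gamma at_j-2\gamma\|y_i\|h_j. \tag{B.1}$$

Indeed, if $h_j<a$, then $(a-h_j)\|w_j\|\ge(a-h_j)t_j\ge at_j-h_j\|y_i\|$. If $h_j\ge a$, the right side of (B.1) is nonpositive.

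**Step 3: Summation.** For $i\in S$, the definition of the attack and $R\le\sigma/4$ give

$$k\sqrt m\ge\gamma\|Y_{S^c}y_i\|\ge\gamma(\sigma-R)\|y_i\|\ge\tfrac34\gamma\sigma\|y_i\| .$$

Thus $\gamma\|y_i\|\le\frac43\sqrt{\nu/n}$. By (R4), $\sum_jh_j^2\le d\|F\|_F^2\le3dR^2$. Applying Minkowski's inequality to (B.1), and then using (7),

$$\gamma a\Big(\sum_jt_j^2\Big)^{1/2}\le\sqrt{g(X)}+\frac83\sqrt{\frac{3\nu d}{n}}\,R\le\sqrt{g(X)}+\delta\sqrt p\,R .$$

Finally, $\sum_jt_j^2\ge q\sum_{i\in S}v_i^2$ and $q\gamma^2a^2=(1-\delta)p\beta$. This proves (6). ∎

## C. Proof of Theorem 2: Gaussian Random Matrices

All statements below hold with probability tending to one. Let $u_i$ be the rows of $U$.

**Step 1: Norms.** The singular values of a standard Gaussian $m\times r$ matrix lie within $\sqrt r+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Our assumptions imply $\log n\ll r\ll m$. Apply this bound to $U$ and $V$, and use chi-square and Gaussian tail bounds for the rows. Uniformly over $i\ne l$,

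$$\|u_i\|^2=(1+o(1))r,\qquad |\langle u_i,u_l\rangle|=O(\sqrt{r\log m}),$$

$$\sigma_r(Y)^2=(1+o(1))mn,\qquad\|y_i\|^2=(1+o(1))nr.$$

**Step 2: The rating range.** Given $U$, the $mn$ variables $Y_{ij}/\|u_i\|$ are standard Gaussian, with pairwise correlations at most some $\tau=o(1)$.

Slepian's inequality (Slepian, 1962) states that raising the correlations of jointly Gaussian standard variables makes their maximum stochastically smaller. Compare with $\sqrt\tau\,\xi+\sqrt{1-\tau}\,\xi_{ij}$, where $\xi$ and the $\xi_{ij}$ are independent standard Gaussians. This shows that the maximum is at least $(1-o(1))\sqrt{2\log(mn)}$. A union bound gives the matching upper estimate, so

$$k=(1+o(1))\sqrt{2r\log(mn)}.$$

In particular,

$$(2-o(1))\sqrt{r\log m}\le k\le(2+o(1))\sqrt{r\log n}.$$

We may therefore take $\sigma=\sigma_r(Y)$ in (1), with $\nu\le5r\log n$.

**Step 3: The attacks.** Given $V$ and $u_i$, each $\langle y_l,y_i\rangle=u_l^TV^TVu_i$ with $l\ne i$ is a centered Gaussian with standard deviation $(1+o(1))n\sqrt r$. Union bounds give

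$$\max_{l\ne i}|\langle y_l,y_i\rangle|\le(\sqrt2+o(1))\,n\sqrt{r\log m}\quad\text{for a fixed } i,$$

$$\max_i\max_{l\ne i}|\langle y_l,y_i\rangle|\le(2+o(1))\,n\sqrt{r\log m}.$$

For (a), take $S=\{i\}$, $\gamma=1.3/n$ and $q=\lceil n/m\rceil$. For (b), take $\gamma=0.9/n$ and $q=\lceil2n/m\rceil$. In both cases, $\gamma Yy_i$ lies in $[-k,k]$ at every entry other than the $i$th. A manipulator with target $i$ reports this vector, with the $i$th entry replaced by any value in $[-k,k]$. This is an $(S,\gamma,q)$-attack with $s_{\max}=1$.

**Step 4: Applying Theorem 1.** In both cases $\beta\ge1.62-o(1)$ and $\lambda\ge r/2$. Hence $K/\lambda=O(\sqrt{\log n/r})=o(1)$.

We also have $\varepsilon\nu=o(1)$. In (a) this follows from $\varepsilon\le2/m$, and in (b) from the assumption on $n_e$. Moreover, $R^2=(1+o(1))snr$ and $s\le\varepsilon m$, so

$$s\sigma^2/m\le R^2=o(\sigma^2).$$

Since $(r\nu)^2\log n=o(pm)$, conditions (3) and (4) hold for some $\delta\to0$. Lemma 1 and Theorem 1(a) give $\|Y^*-Y_{S^c}\|_F=o(R)$. This proves (a) and the first claim of (b).

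Finally, in (b) we have $s\ge n_e/(2q)\ge\varepsilon m/6$. Therefore

$$\mathrm{RMSE}_Y^2\ge(1-o(1))\frac{sr}{m}\ge(1-o(1))\frac{\varepsilon k^2}{24\log n}\ge\frac{\varepsilon k^2}{25\log n}$$

for large $n$. ∎
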